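# A Depth Hierarchy for Transformers with Arbitrary Smooth Local Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers process all positions of a sequence in parallel, and it is widely believed that some serial computations therefore require many layers. Theoretical studies usually allow each position an arbitrary local computation, so that a lower bound reflects the architecture and not the choice of activation function. In this setting, existing lower bounds cover a single layer, require causal masking, or depend on unproved conjectures.

We resolve the question for real-valued transformers whose local computations are arbitrary smooth maps. For every depth $L$ and length $n\ge2$, we give an explicit transformer of depth $L$ and width four that no shallower transformer of width below $n$ can reproduce, with any number of heads. At width $n$, one layer suffices. We also show that $n$ steps of a scalar tanh recurrence need $\Theta(n/m)$ layers at width $3\le m\le n$, and that $S$ gradient steps of logistic regression need $\Theta(S)$ layers at width $2\le m<n$. The bounds are unconditional and hold on every open set of inputs. Below these depths, approximation to error $\varepsilon$ forces the derivatives of the local maps to grow as a power of $1/\varepsilon$. The proof uses commutators of automorphisms of differential fields.

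## 1 Introduction

Many tasks given to sequence models are defined by iteration. State tracking applies one update per token. In-context learning is often modeled as gradient descent, with one transformer layer per step (von Oswald et al., 2023; Bai et al., 2023). An iterative definition does not by itself force a deep network. Every finite automaton has a transformer shortcut of logarithmic depth (B. Liu et al., 2023), and linear recurrences can be evaluated by a parallel scan. That other iterations have no shortcut is the premise of the serial scaling hypothesis (Y. Liu et al., 2025).

Proving the absence of a shortcut has been difficult. A feedforward block is a universal approximator, so the usual model lets it be an arbitrary function and limits only the width of the vector it reads. Communication arguments then handle one layer (Sanford et al., 2023; Peng et al., 2024). Chen et al. (2024) reach any constant depth by using the causal mask of a decoder. For unmasked attention, the logarithmic bound of Sanford et al. (2024) assumes a conjecture on massively parallel computation. To our knowledge, no unconditional depth hierarchy is known for unmasked transformers with unrestricted local maps and width growing polynomially with the length.

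Any such result needs a rule that prevents one coordinate from encoding the whole input. One rule is finite precision, under which the problem runs into open questions in circuit complexity (Chen et al., 2024). The other classical rule is smoothness (Abelson, 1980). We work with smoothness and leave the local maps otherwise free.

**For lower bounds**, we give one criterion for networks of smooth gates of unlimited size (Theorem 4.2). It yields a strict depth hierarchy for transformers (Theorem 4.3), and rules out shortcuts for tanh recurrences (Theorem 4.4) and logistic gradient descent (Theorem 4.5). All three targets are explicit elementary functions. Theorem 4.6 extends the bounds to approximation.

**For upper bounds**, we give single-head constructions that match the hierarchy exactly and the other two bounds up to constant factors.

## 2 Related Work

**Lower bounds for transformers.** Table 1 compares the closest results. In addition, Yang et al. (2025) prove a depth hierarchy for masked, fixed-precision transformers whose size does not grow with the length. Levine et al. (2020) study depth for self-attention with the softmax and activations removed.

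**Parallel evaluation of recurrences.** Kung (1976) shows by a degree argument that arithmetic operations speed up nonlinear rational recurrences by at most a constant factor. Mulmuley (1999) proves parallel lower bounds in an algebraic model without bit operations, and Chung et al. (2020) prove round lower bounds relative to a random oracle. These models do not allow arbitrary gates tailored to the target. Gonzalez et al. (2025) show that predictable recurrences can be evaluated approximately in parallel.

**Smooth superpositions.** The methods of Hilbert, Ostrowski and Vitushkin show that smooth functions of many variables are generally not compositions of smooth functions of fewer variables (Vitushkin, 2004). Filom et al. (2020) adapt this approach to neural networks. Such counting does not apply here, because our targets are built from univariate functions and the competing gates read many variables.

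**Techniques.** We use classical facts on exponentials and logarithmic derivatives (Rosenlicht, 1972; Kolchin, 1973). Fefferman (1994) used the poles of a sigmoid to identify networks. Commutators are a standard obstruction to representability in Galois theory (Khovanskii, 2014). Our extension of automorphisms follows the back-and-forth argument for stably embedded sets (Chatzidakis and Hrushovski, 1999, appendix). We prove the versions that we need.

**Table 1: Lower bounds for transformers.** Results for finite precision and for real arithmetic do not imply one another.

| Work | Unconditional | Unmasked | Arbitrary local maps | Depth | Arithmetic |
|---|---|---|---|---|---|
| Merrill and Sabharwal (2023) | × | ✓ | × | constant | finite |
| Sanford et al. (2023); Peng et al. (2024) | ✓ | ✓ | ✓ | one | finite |
| Sanford et al. (2024) | × | ✓ | ✓ | logarithmic | finite |
| Chen et al. (2024) | ✓ | × | ✓ | constant | finite |
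| Kozachinskiy (2024) | ✓ | ✓ | × | one | real |
| **This paper** | ✓ | ✓ | ✓ (smooth) | any | real |

## 3 Transformers as Smooth Circuits

**Computation process.** The input consists of tokens $x_1,\dots,x_n\in\mathbb R^d$, so $x\in\mathbb R^\nu$ with $\nu=nd$. A *transformer of depth $L$ and width $m$* starts from $h_i^{(0)}=x_i$ and computes states $h_i^{(\ell)}\in\mathbb R^m$ by

$$
h_i^{(\ell)}=\mathsf r(h_i^{(\ell-1)})+\sum_{\text{heads}}\sum_{j=1}^n\alpha_{ij}\,\mathsf v(h_j^{(\ell-1)}),
\qquad
\alpha_{ij}\propto\omega_{ij}\exp\big\langle \mathsf q(h_i^{(\ell-1)}),\mathsf k(h_j^{(\ell-1)})\big\rangle, \tag{1}
$$

where $\sum_j\alpha_{ij}=1$. Its output is the scalar $\mathsf o(h_n^{(L)})$.

The *local maps* $\mathsf r,\mathsf v,\mathsf q,\mathsf k,\mathsf o$ are arbitrary $C^\infty$ functions, and may depend on the layer, head and position. They absorb embeddings, feedforward blocks and normalization. The constants $\omega_{ij}\ge0$, with no row entirely zero, represent masks and positional biases. The number of heads and the key dimension are arbitrary finite numbers.

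**Smooth circuits.** Our lower bounds hold in a larger model. A *smooth circuit with fan-ins $K_1,\dots,K_D$* has $D$ stages. Stage $\ell$ applies any finite number of gates in parallel. Each gate reads at most $K_\ell$ numbers and outputs an arbitrary smooth function of them. Each number it reads is a rational function of the input and of outputs from earlier stages. The circuit returns a rational function of the input and all gate outputs. Denominators must be nonzero on the domain considered.

**Example.** A transformer of depth $L$ and width $m$ is a smooth circuit with $D=2L+1$ and fan-ins

$$
d,\ 1,\ m,\ 1,\ m,\ \dots,\ 1,\ m. \tag{2}
$$

Odd stages evaluate local maps, and even stages exponentiate scores. All other operations in (1) are rational.

**Goal.** A network *computes* $f$ if it agrees with $f$ on some nonempty open set. We seek the least depth that computes a given target at a given width.

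## 4 Lower-Bound Theory

**Remarks on the problem.** One gate can evaluate a polynomial of any degree or a tower of exponentials of any height. Neither degree nor nesting therefore measures progress. Gates can also cooperate. The identity

$$
\exp\Big(\sum_i\phi(y_i)\Big)=\prod_i\exp\phi(y_i) \tag{3}
$$

lets univariate gates exponentiate a number that none of them reads. A proof must limit all cooperation of this kind, for unknown gate functions and any number of gates.

**High-level approach.** We follow the field generated by everything the circuit has computed, together with all derivatives. We show that the exponentials in the later steps of the target remain algebraically independent over this field. Each stage can destroy this independence for only a few more steps.

**Notations.** We write $\sigma(t)=e^t/(1+e^t)$. A *window* $[a,b]$ is a nonempty interval of integers.

### 4.1 Bounding the Depth of Smooth Circuits

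A *sigmoid cascade* has levels $k=1,\dots,T$, each with a nonempty finite set $I_k$ of units. The first preactivations $y_{1,i}$ are real polynomials in $x$. The remaining preactivations and the output are

$$
y_{k+1,j}=r_{k,j}+\sum_{i\in I_k}c_{k,j,i}\,\sigma(y_{k,i}),
\qquad
f=r_T+\sum_{i\in I_T}c_i\,\sigma(y_{T,i}). \tag{4}
$$

The weights $c_{k,j,i}$ and $c_i$ are real polynomials in $x$, and some $c_i$ is nonzero. Each skip term at level $k$, including $r_T$, is a real polynomial in $x$ and the sigmoids of levels below $k$.

Let $\operatorname{rk}[a,b]$ be the maximum over $x$ of the rank of the Jacobian of $(y_{k,i})_{a\le k\le b,\ i\in I_k}$.

**Condition 4.1 (Nondegenerate Cascade).**

- **A1** [First level]: No nontrivial integer combination of the $y_{1,i}$ is constant.
- **A2** [Outgoing weights]: For each $k<T$ and $i\in I_k$, the polynomials $(c_{k,j,i})_{j\in I_{k+1}}$ are linearly independent over $\mathbb Q$.

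**Discussion on the conditions.** Both parts exclude multiplicative relations among the exponentials of one level. With one unit per level, A2 says that the weights are nonzero. With constant weights, it holds for almost every choice. The condition concerns only the target.

**Theorem 4.2 (Window Criterion).** *Let $f$ be the output of a cascade satisfying Condition 4.1. Suppose that windows $[a_1,b_1],\dots,[a_D,b_D]$ in $[1,T]$ satisfy*

$$
\operatorname{rk}[a_\ell,b_\ell]>K_\ell\quad(\ell\le D),\qquad b_\ell+2\le a_{\ell+1}\quad(\ell<D),\qquad b_D+2\le T.
$$

*Then no smooth circuit with fan-ins $K_1,\dots,K_D$ computes $f$.*

**Interpretation and proof sketch.** A stage can pass at most one level beyond a window whose rank exceeds its fan-in. Identity (3) shows how the extra level can arise.

Each gate is constant along some direction in which the window varies. We use this direction to extend symmetries of the later levels so that they fix that gate's output. The symmetries fixing all functions of one gate's inputs form a normal subgroup. An iterated commutator, with one entry per gate, therefore fixes all gate outputs at once. Two consecutive sigmoid levels have symmetries whose iterated commutators never become trivial. This is why the number of gates does not enter the bound.

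### 4.2 Bounding the Depth of Transformers

For scalar tokens, put $\mu_1=\frac1n\sum_i x_i$, $\mu_2=\frac1n\sum_i x_i^2$, $w_0=1$, and

$$
w_k=\begin{cases}
\frac1n\sum_{i=1}^n\sigma(x_iw_{k-1}),&k\equiv1\pmod4,\\[2pt]
\sigma(\mu_1w_{k-1})+\sigma(\mu_2w_{k-1}),&\text{otherwise.}
\end{cases} \tag{5}
$$

**Theorem 4.3 (Strict Depth Hierarchy).** *Let $n\ge2$ and $L\ge1$. A transformer of depth $L$, width four and one head computes $w_{4L}$. Every transformer of width $m<n$ that computes $w_{4L}$ has depth at least $L$. At width $m\ge n$, depth one suffices.*

The next target is the recurrent network $s_0=0$, $s_t=\tanh(Ws_{t-1}+x_t)\in\mathbb R^d$.

**Theorem 4.4 (Nonlinear Recurrences).** *Suppose the entries of each column of $W$ are linearly independent over $\mathbb Q$. For $d=1$ this means $W\ne0$. Every smooth circuit that computes a coordinate of $s_n$ satisfies*

$$
\sum_{\ell=1}^D\big(\lfloor K_\ell/d\rfloor+2\big)\ge n. \tag{6}
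$$

*For $m\ge3d$, the least depth $L^\star$ of a transformer of width $m$ that computes this coordinate satisfies*

$$
\frac{n-3}{m/d+5}\ \le\ L^\star\ \le\ \Big\lceil\frac{n}{\lfloor m/d\rfloor-2}\Big\rceil .
$$

Finally, fix labels $\lambda_i\in\{\pm1\}$ and a step size $\eta>0$. For scalar tokens, let $\theta_S(x)$ be the result of $S$ gradient steps from $\theta_0=0$ on the loss $\frac1n\sum_i\log(1+e^{-\lambda_i\theta x_i})$.

**Theorem 4.5 (In-Context Gradient Descent).** *Every transformer of width $1\le m<n$ that computes $\theta_S$ has depth at least $(S-3)/4$. Depth $S$ suffices at width two.*

**Implications.** In Theorem 4.3, raising the width from four to $n-1$ does not save a single layer. The depth $L$ can be arbitrarily large relative to $n$. In Theorem 4.4, the two bounds are asymptotically equal when $1\ll m/d\ll n$. Theorem 4.5 contrasts with scalar least squares, where every iterate is a function of two sums and one layer suffices.

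**Other architectures.** The circuit bounds allow any number of padding tokens. They also cover linear attention and selective state-space layers, which mix locally computed features by rational operations. If a transformer is run $P$ times with its output vector fed back as a new token, (6) gives $PL(m/d+1)=\Omega(n)$.

The exact bounds also allow finitely many ReLU units inside the local maps. Process these units in order, shrinking the open set until each preactivation is positive throughout or nonpositive throughout. Each ReLU can then be replaced by a linear map.

### 4.3 Bounding the Approximation Error

**Theorem 4.6 (Approximation).** *Fix a target $f$ from Theorems 4.3–4.5, and a depth and width excluded by its lower bound. Fix also the number of heads, the key dimension and a bounded open box $\Omega$. There are constants $r$ and $C$ with the following property.*

*Let $\hat f$ be the output of a transformer of these sizes with $C^{r+1}$ local maps. Suppose their derivatives of orders $0,\dots,r+1$ are bounded by $\Lambda\ge2$ at all states reached from $\Omega$. Then*

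$$
\int_\Omega|\hat f-f|\ \ge\ \Lambda^{-C}.
$$

**Interpretation.** Error $\varepsilon$ requires $\Lambda\ge\varepsilon^{-1/C}$. Some regularity assumption is necessary. Discontinuous local maps can interleave the digits of all tokens in a single average, and one layer then computes every function on a box. Related Kolmogorov-type encodings are used for transformer approximation by Jiao et al. (2025).

## 5 Matching Architectures

These constructions prove the upper bounds. Each uses one head with $\alpha_{ij}=1/n$ and is exact on all inputs.

**The hierarchy.** After layer $\ell$, position $i$ holds $(x_i,\mu_1,\mu_2,w_{4\ell-3})$, from which a local map obtains $w_{4\ell}$. The next layer uses

$$
\mathsf r=(x_i,0,0,0),\qquad \mathsf v=(0,x_i,x_i^2,\sigma(x_iw_{4\ell})).
$$

The first layer uses the same maps with $w_0=1$, and the output map returns $w_{4L}$. Each local map needs only a constant number of sums, products and sigmoids.

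For $m\ge n$, position $j$ instead writes $nx_j$ in coordinate $j$ of its value vector. One layer then delivers all of $x$ to the output map.

**The recurrence.** Each position stores its own token, the current recurrent state, and $\lfloor m/d\rfloor-2$ further tokens. Divide the sequence into blocks of that length. In layer $\ell$, each position $j$ of block $\ell$ writes $nx_j$ in its own slot, and all other positions write zero. The following local map advances the recurrent state through the block.

**Gradient descent.** Position $i$ stores $(x_i,\theta_k)$. Attention averages the individual gradients and adds $-\eta$ times the result to $\theta_k$.

## 6 Conclusion and Limitations

Real-valued transformers with arbitrary smooth local maps have a strict depth hierarchy at every width from four to one less than the sequence length. In the same model, tanh recurrences and logistic gradient descent need as many layers as their direct simulations, up to constant factors. **Limitations:** The results do not settle the finite-precision problem for discrete tokens. The constants in Theorem 4.6 depend on the target and the architecture, and we give no useful estimate of them. That theorem therefore concerns high accuracy, and does not exclude shallow approximations at a fixed moderate error.

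---

# Supplementary Material

## A Notation and Terminology

**Differential fields.** A *differential field* is a field containing $\mathbb C$, with commuting $\mathbb C$-linear derivations $\partial_1,\dots,\partial_\nu$. A map is *differential* if it commutes with them. It is *over $F$* if it fixes $F$ pointwise. We write $AB$ for the field generated by two subfields $A$ and $B$.

A *vector field over $F$* is a derivation $X=\sum_i\xi_i\partial_i$ with $\xi_i\in F$. It acts on every differential extension of $F$. It *kills* an element or tuple if it maps it to zero.

**Taylor series.** Fix $x^0\in\mathbb R^\nu$, and let $\mathbb S$ be the fraction field of $\mathbb C[[x-x^0]]$. Taking Taylor series at $x^0$ respects sums, products and derivatives of smooth functions. It is injective on functions that are real analytic on $\mathbb R^\nu$, which include all functions in a cascade. In particular, the gradients in a window have rank $\operatorname{rk}[a,b]$ over $\mathbb S$.

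**Fields of the cascade.** Put

$$
u_{k,i}=e^{y_{k,i}},\qquad u_k=(u_{k,i})_{i\in I_k},\qquad B_0=\mathbb C(x),\qquad B_k=B_{k-1}(u_k).
$$

Since $y_{k,i}\in B_{k-1}$, each $B_k$ is a differential subfield of $\mathbb S$. A vector field $X$ *moves level $k$* if $Xy_{k,i}\ne0$ for some $i$.

For $1\le a\le T$, a differential field $M\subset\mathbb S$ *has frontier $a$* if $B_{a-1}\subset M$ and all entries of $u_a,\dots,u_T$ are algebraically independent over $M$. In that case $MB_{a'-1}$ has frontier $a'$ for every $a'\in[a,T]$.

## B Algebraic Lemmas

**Lemma B.1 (Independent Exponentials).** *Let $X$ be a derivation of a field of characteristic zero, and let $F$ be a subfield with $XF\subset F$. Let $(v_j)$ be nonzero elements with $f_j=Xv_j/v_j\in F$. Suppose no nontrivial finite integer combination of the $f_j$ equals $Xh/h$ with $h\in F^\times$. Then the $v_j$ are algebraically independent over $F$, and every element of $F((v_j)_j)$ killed by $X$ lies in $F$.*

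*Proof.* Let $R$ be the ring of Laurent polynomials over $F$ in indeterminates $V_j$, with $XV_j=f_jV_j$. For a term $hV^\beta$ with $h\ne0$,

$$
X(hV^\beta)=\Big(Xh+h\sum_j\beta_jf_j\Big)V^\beta .
$$

By assumption this is nonzero when $\beta\ne0$. Hence every element of $R$ killed by $X$ lies in $F$.

In a nonzero $X$-stable ideal, choose a nonzero $P$ with the fewest terms. Multiply it by a unit so that one term equals $1$. Then $XP$ belongs to the ideal and has fewer terms, so $XP=0$ and $P=1$. Thus $R$ has no nonzero proper $X$-stable ideal.

The kernel of $V_j\mapsto v_j$ is proper and $X$-stable, so it is zero. This proves independence. If $c\in\operatorname{Frac}R$ is killed by $X$, then $\{P\in R:Pc\in R\}$ is a nonzero $X$-stable ideal. So $c\in R$, and hence $c\in F$. ∎

For $k<T$, $j\in I_{k+1}$ and $p\in\mathbb Z$, define shifted copies of the next level:

$$
y^{[p]}_{k+1,j}=r_{k,j}+\sum_{i\in I_k}c_{k,j,i}\,\sigma(y_{k,i}+p),
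\qquad
u^{[p]}_{k+1,j}=\exp y^{[p]}_{k+1,j}.
$$

These are real analytic, and $u^{[0]}_{k+1,j}=u_{k+1,j}$. Note that

$$
\sigma(y_{k,i}+p)=\frac{u_{k,i}}{u_{k,i}+e^{-p}}. \tag{7}
$$

**Lemma B.2 (Propagation through Poles).** *Let $k<T$. Let $F\subset\mathbb S$ be a differential field containing $B_{k-1}$, over which the entries of $u_k$ are algebraically independent. Let $X$ be a vector field over $F$ that moves level $k$. Then:*

1. *The elements $u^{[p]}_{k+1,j}$, for all $p$ and $j$, are algebraically independent over $F(u_k)$.*
2. *In the field they generate over $F(u_k)$, every element killed by $X$ lies in $F(u_k)$.*
3. *$X$ moves level $k+1$.*

*Proof.* Let $y^*=\sum_{p,j}\beta_{p,j}\,y^{[p]}_{k+1,j}$ be a nontrivial finite integer combination. Choose $i$ with $Xy_{k,i}\ne0$, and choose $p$ with $\beta_{p,\cdot}\ne0$. By A2,

$$
c=\sum_j\beta_{p,j}\,c_{k,j,i}\ne0 .
$$

Let $F'$ be generated over $F$ by the entries of $u_k$ other than $u_{k,i}$. Put $\pi=u_{k,i}+e^{-p}$, and let $\mathcal O$ be the localization of the polynomial ring $F'[u_{k,i}]$ at the prime $(\pi)$. The derivation $X$ preserves $\mathcal O$, and $X\pi=u_{k,i}\,Xy_{k,i}$ is a unit of $\mathcal O$.

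By (7), $y^*\in-ce^{-p}/\pi+\mathcal O$. Therefore $Xy^*$ has a pole of order exactly two at $\pi$. On the other hand, every $h\in F(u_k)^\times$ is a power of $\pi$ times a unit of $\mathcal O$. So $Xh/h$ has a pole of order at most one.

Thus $Xy^*\ne Xh/h$ for all $h$, and Lemma B.1 gives parts 1 and 2. Taking $y^*=y_{k+1,j}$ shows $Xy_{k+1,j}\ne0$, which is part 3. ∎

The next lemma treats all gates of a stage together. Let $Y_1,\dots,Y_N$ be finite tuples in a differential field $F$. For a differential extension $A\supset F$, define the subfield

$$
C_g(A)=\{c\in A:\ Xc=0\text{ for every vector field $X$ over $F$ that kills }Y_g\}.
$$

We use the convention $[\gamma,\gamma']=\gamma\gamma'\gamma^{-1}\gamma'^{-1}$.

**Lemma B.3 (Commutators Fix All Gates).** *Let $F\subset E\subset\mathbb S$ be differential fields with $C_g(E)\subset F$ for $g=1,\dots,N$. Let $\gamma_1,\dots,\gamma_N$ be differential automorphisms of $E$ over $F$. Then*

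$$
\kappa=[\gamma_N,[\gamma_{N-1},\dots,[\gamma_2,\gamma_1]\dots]]
$$

*extends to a differential automorphism of a differential field $U\supset\mathbb S$ that fixes every $C_g(\mathbb S)$ pointwise. For $N=1$, read $\kappa=\gamma_1$.*

*Proof.* Call a differential isomorphism $\phi:A\to A'$ over $F$ *$g$-good* if it fixes $C_g(A)$ pointwise. Such a map commutes with all vector fields over $F$. Hence $C_g(A')=\phi(C_g(A))=C_g(A)$, and $\phi^{-1}$ is also $g$-good. By assumption, $\gamma_g$ is $g$-good.

In Steps 1–3, let $\phi:A\to A'$ be $g$-good, with $A$ and $A'$ inside a differential field $U_0$. Write $C=C_g(U_0)$ and $C_0=C_g(A)$.

**Step 1: $\partial_iC\subset F[C]$.** Choose entries $t_1,\dots,t_q$ of $Y_g$ whose gradients form a basis for the span of the gradients of $Y_g$. A vector field kills $Y_g$ exactly when it kills these entries. Choose vector fields $Z_l$ over $F$ with $Z_lt_{l'}=\delta_{ll'}$.

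Let $c\in C$. The vector field $\partial_i-\sum_l(\partial_it_l)Z_l$ kills $Y_g$, so

$$
\partial_ic=\sum_l(\partial_it_l)\,Z_lc .
$$

If a vector field $X$ over $F$ kills $Y_g$, then so does the vector field $XZ_l-Z_lX$. Hence $XZ_lc=Z_lXc=0$. This shows $Z_lc\in C$ and proves the claim.

**Step 2: extending $\phi$ by the identity on $C$.** We show that elements of $C$ that are linearly independent over $C_0$ remain so over $A$. Otherwise, take a shortest relation $\sum_l\xi_lc_l=0$ among them, with $\xi_l\in A$ and $\xi_1=1$. Any vector field $X$ over $F$ that kills $Y_g$ turns it into a shorter relation. Thus $X\xi_l=0$ for all $l$ and all such $X$. So every $\xi_l$ lies in $C_0$, a contradiction.

It follows that $A[C]\cong A\otimes_{C_0}C$, and likewise for $A'$. Hence $\phi\otimes\mathrm{id}$ gives a field isomorphism $AC\to A'C$, which we again call $\phi$. By Step 1, both fields are differential, and $\phi$ fixes $\partial_ic$ for every $c\in C$. So $\phi$ is differential.

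**Step 3: extending $\phi$ to $U_0$.** Form the nonzero ring $U_0\otimes_{AC}U_0$, where $AC$ maps to the first factor by inclusion and to the second by $\phi$. It carries the commuting derivations $\partial_i\otimes1+1\otimes\partial_i$.

A minimal prime of a $\mathbb Q$-algebra is stable under every derivation. Indeed, it becomes the nilradical after localizing at it, and derivations preserve the nilradical in characteristic zero. Divide by a minimal prime, and let $U_1$ be the resulting differential fraction field.

Identify $U_0$ with the second factor. Then $a\mapsto a\otimes1$ is a differential embedding $U_0\to U_1$ that extends $\phi$. It fixes $C=C_g(U_0)$, so it is $g$-good.

**Step 4: passing to automorphisms.** Start with the ambient field $\mathbb S$ and the maps $\gamma_g$. Apply Steps 1–3 in turn to each of the $N$ current maps and to each inverse, enlarging the ambient field each time. Repeat this cycle countably often, and let $U$ be the union of the fields.

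Every element of $U$ eventually enters the domain and the range of every map. So $\gamma_g$ extends to a differential automorphism $\tilde\gamma_g$ of $U$ that fixes $C_g(U)$ pointwise.

**Step 5: taking the commutator.** Let $G$ be the group of differential automorphisms of $U$ over $F$. Every element of $G$ maps $C_g(U)$ onto itself. The subgroup $G_g$ that fixes $C_g(U)$ pointwise is therefore normal, and it contains $\tilde\gamma_g$.

A commutator of elements from two normal subgroups lies in both. By induction, $[\tilde\gamma_N,\dots,[\tilde\gamma_2,\tilde\gamma_1]\dots]$ lies in $G_1\cap\dots\cap G_N$. Its restriction to $E$ is $\kappa$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof for Theorem 4.2

We prove the theorem for *formal circuits*, whose values are elements of $\mathbb S$. The inputs of a gate lie in the field generated by $B_0$ and the outputs of earlier stages. The circuit output lies in the field generated by $B_0$ and all gate outputs. We require only one property of a gate:

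> Every vector field over $\mathbb S$ that kills its inputs also kills its output.

Suppose a smooth circuit agrees with $f$ near $x^0$. By the chain rule, its Taylor series form a formal circuit with output $f$. It therefore suffices to exclude formal circuits.

**Step 1: $B_0$ has frontier $1$.** By A1, each nontrivial integer combination of the $y_{1,i}$ is killed by only a proper subspace of the vector fields with constant coefficients. Choose a constant vector field $X$ outside these countably many subspaces.

Then $X$ maps each such combination to a nonzero polynomial. For $h\in\mathbb C(x)^\times$, the rational function $Xh/h$ is zero or has negative total degree. Lemma B.1 therefore shows that the entries of $u_1$ are algebraically independent over $B_0$. Since $X$ moves level $1$, Lemma B.2 applies successively with $F=B_0,B_1,\dots,B_{T-2}$. This proves the claim.

In Steps 2–4 we prove the following statement about one stage.

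> Let $M$ have frontier $a$, let $\operatorname{rk}[a,b]>K$, and let $b+2\le T$. Consider gates $g=1,\dots,N$ with outputs $z_g$ and input tuples $Y_g$ in $M$ of length at most $K$. Then the differential field $M'$ generated by $M$, $B_{b+1}$ and the $z_g$ has frontier $b+2$.

We may assume $N\ge1$. Write $F_k=MB_{k-1}$. For $a\le k\le T$, the entries of $u_k$ are algebraically independent over $F_k$.

**Step 2: a direction for each gate.** The vector fields over $\mathbb S$ that kill $Y_g$ form a subspace of codimension at most $K$. It is defined by linear equations over $M$, so it has a basis of vector fields over $M$.

Because $\operatorname{rk}[a,b]>K$, some basis element $X_g$ moves a level in $[a,b]$. By Lemma B.2(3), $X_g$ moves every level in $[b,T]$.

**Step 3: symmetries of two consecutive levels.** Fix $k$ with $b+1\le k\le T-1$. Put $F=F_k$ and

$$
E=F\big(u_k,\ u^{[p]}_{k+1,j}:p\in\mathbb Z,\ j\in I_{k+1}\big).
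$$

This is a differential field. By Lemma B.2(1), its displayed generators are algebraically independent over $F$.

Let $c\in E$ be killed by $X_g$. Lemma B.2(2) at level $k$ gives $c\in F(u_k)$. The same statement at level $k-1\ge b$, with base field $F_{k-1}$, then gives $c\in F_{k-1}(u_{k-1})=F$. Hence $C_g(E)\subset F$ for every $g$.

Define an automorphism $\tau$ of $E$ over $F$ by

$$
\tau(u_{k,i})=e\,u_{k,i},\qquad \tau\big(u^{[p]}_{k+1,j}\big)=u^{[p+1]}_{k+1,j}.
$$

It is differential on $F(u_k)$, because the logarithmic derivatives of $u_{k,i}$ lie in $F$. By (7), it maps $y^{[p]}_{k+1,j}$ to $y^{[p+1]}_{k+1,j}$. It therefore commutes with the derivations on the remaining generators as well.

Fix $j_0\in I_{k+1}$. For a sequence $\beta:\mathbb Z\to\mathbb Z$, let $\rho_\beta$ be the automorphism over $F$ that multiplies each $u^{[p]}_{k+1,j_0}$ by $2^{\beta(p)}$ and fixes all other generators. It is differential, because the logarithmic derivatives of these elements lie in $F(u_k)$. Evaluation on the generators gives

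$$
[\tau,\rho_\beta]=\rho_{\beta'},\qquad \beta'(p)=\beta(p-1)-\beta(p). \tag{8}
$$

If $\beta$ vanishes on the negative integers, so does $\beta'$, and $\beta'(0)=-\beta(0)$.

**Step 4: independence after the stage.** Let $\delta$ be the indicator of $0$. Apply Lemma B.3 with $\gamma_1=\rho_\delta$ and $\gamma_2=\dots=\gamma_N=\tau$. By (8), the commutator is $\rho_\beta$ for some $\beta$ with $\beta(0)=\pm1$.

Each $z_g$ lies in $C_g(\mathbb S)$. The extended commutator therefore fixes every $z_g$ and all its derivatives. It also fixes $F$ and $u_k$. Since $k\ge b+1$, it fixes pointwise the field

$$
M'B_k\big(u_{k+1,j}:j\ne j_0\big). \tag{9}
$$

However, it multiplies $u_{k+1,j_0}$ by $2^{\pm1}$. This element thus has an infinite orbit, and so is transcendental over (9).

As $j_0$ was arbitrary, the entries of $u_{k+1}$ are algebraically independent over $M'B_k$. This holds for all $k=b+1,\dots,T-1$, so $M'$ has frontier $b+2$.

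**Step 5: induction over the stages.** Start from $B_0$. Before stage $\ell$, enlarge the current field so that it has frontier $a_\ell$. The spacing of the windows permits this. Steps 2–4 then give a field of frontier $b_\ell+2$ that contains all outputs through stage $\ell$.

After the last stage, enlarge once more to a field $M$ of frontier $T$. This field contains the circuit output. Some $c_i$ in (4) is nonzero, so $f$ is a nonconstant rational function of the entries of $u_T$ with coefficients in $M$. These entries are algebraically independent over $M$. Hence $f\notin M$. ∎

### C.2 Proof for Theorem 4.3

Recurrence (5) is a cascade with $T=4L$ and output $w_{4L}$. Write $w=w_{k-1}$, which is positive everywhere. The preactivations at level $k$ are $(x_iw)_{i\le n}$ if $k\equiv1\pmod4$, and $(\mu_1w,\mu_2w)$ otherwise.

Since $y_{1,i}=x_i$, A1 holds. The outgoing weights of a unit are a nonzero rational multiple of $(x_1,\dots,x_n)$ or of $(\mu_1,\mu_2)$, so A2 holds.

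For $k\equiv1\pmod4$, the Jacobian determinant of the level is

$$
\det\big(wI+x\nabla w^\top\big)=w^{n-1}\big(w+x\cdot\nabla w\big). \tag{10}
$$

This is positive at $x=0$, so $\operatorname{rk}[k,k]=n$.

Every other level has rank two. On the hyperplane $\mu_1=0$, the gradient of $\mu_1w$ is a nonzero normal vector. If the gradient of $\mu_2w$ were everywhere parallel to it, then $\mu_2w$ would be constant on this hyperplane. But $\mu_2w$ vanishes only at the origin, and $n\ge2$.

Now take a transformer of depth $L'<L$ and width $m<n$, so that $D=2L'+1$. Assign to stage $\ell$ the single level $2\ell-1$. Odd stages receive levels of rank $n$, and even stages receive levels of rank two. These ranks exceed the fan-ins in (2). Finally, $b_D+2=4L'+3\le4L$. Theorem 4.2 applies. ∎

### C.3 Proof for Theorem 4.4

Put $y_t=2(Ws_{t-1}+x_t)$, so that $s_t=2\sigma(y_t)-\mathbf 1$. Then

$$
y_1=2x_1,\qquad y_{t+1}=2x_{t+1}-2W\mathbf 1+4W\sigma(y_t).
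$$

This is a cascade with $T=n$ that satisfies Condition 4.1. We have $\partial y_t/\partial x_t=2I$, and $y_t$ does not depend on later tokens. Hence $\operatorname{rk}[a,b]=d(b-a+1)$.

Starting at level $1$, give stage $\ell$ a window of length $\lfloor K_\ell/d\rfloor+1$, and leave one level between consecutive windows. Each window has rank above $K_\ell$, and

$$
b_D+2=1+\sum_{\ell=1}^D\big(\lfloor K_\ell/d\rfloor+2\big).
$$

If (6) fails, this is at most $n$, and Theorem 4.2 excludes the circuit.

For the fan-ins (2), the sum in (6) is at most $3+L(m/d+5)$. This gives the bound for transformers. ∎

### C.4 Proof for Theorem 4.5

We may assume $S\ge4$. The substitution $x_i\mapsto-\lambda_ix_i$ can be absorbed into the first local maps. After it,

$$
\theta_1=-\eta\mu_1/2,\qquad \theta_{k+1}=\theta_k-\frac\eta n\sum_i x_i\,\sigma(x_i\theta_k).
$$

Set $y_{k,i}=x_i\theta_k$ for $k\le T=S-1$. This is a cascade with output $\theta_S$, skip terms $r_{k,j}=x_j\theta_k$ and weights $c_{k,j,i}=-\eta x_jx_i/n$. Both parts of Condition 4.1 follow from the linear independence of $x_1,\dots,x_n$.

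By induction, $\theta_k=-k\eta\mu_1/2+O(|x|^2)$. So both $\theta_k$ and $\theta_k+x\cdot\nabla\theta_k$ have a nonzero linear part. By (10) with $w=\theta_k$, every level has rank $n$, which exceeds all fan-ins in (2).

Assign level $2\ell-1$ to stage $\ell$. Theorem 4.2 excludes depth $L$ whenever $4L+3\le S-1$. Hence $4L+3\ge S$. ∎

### C.5 Proof for Theorem 4.6

**Step 1: Taylor coefficients are polynomials.** Let $x^0$ be the center of $\Omega$. For each head, let $\alpha^0_{ij}$ be the attention probabilities at $x^0$. Let $\Delta_{ij}$ be the inner-product score minus its value at $x^0$. Then

$$
\alpha_{ij}=\frac{\alpha^0_{ij}\,e^{\Delta_{ij}}}{1+\sum_{j'}\alpha^0_{ij'}\big(e^{\Delta_{ij'}}-1\big)}. \tag{11}
$$

Introduce a countable list $\zeta$ of unknowns. It contains every $\alpha^0_{ij}$, and every Taylor coefficient of every local map at the state it receives when $x=x^0$.

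For arbitrary complex values of $\zeta$, run the transformer in $\mathbb C[[x-x^0]]$. Evaluate a local map by substituting its input, minus the constant term, into its formal series. Evaluate attention by (11), whose denominator has constant term $1$. The result is a formal circuit with fan-ins (2).

The coefficient of $(x-x^0)^\beta$ in its output is a polynomial $J_\beta(\zeta)$. This polynomial involves only the $\alpha^0_{ij}$ and Taylor coefficients of order at most $|\beta|$.

**Step 2: a finite certificate.** Let $f_\beta$ be the Taylor coefficients of $f$. Section C.1 excludes formal circuits, so the equations $J_\beta(\zeta)=f_\beta$ have no common complex solution.

The Nullstellensatz holds over $\mathbb C$ for countably many unknowns (Lang, 1952). Indeed, the quotient by a maximal ideal is a field of at most countable dimension over $\mathbb C$, and so equals $\mathbb C$. There are therefore an integer $r$ and polynomials $P_\beta$ with

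$$
1=\sum_{|\beta|\le r}P_\beta(\zeta)\big(J_\beta(\zeta)-f_\beta\big). \tag{12}
$$

Set all unknowns of order above $r$ to zero in this identity.

For a transformer as in the theorem, the remaining unknowns have modulus at most $\Lambda$. By the chain rule, $J_\beta(\zeta)$ is the Taylor coefficient of $\hat f$ for $|\beta|\le r$. Since $\Lambda\ge2$, (12) gives

$$
\max_{|\beta|\le r}|J_\beta(\zeta)-f_\beta|\ge\Lambda^{-C_1}
$$

for a constant $C_1$.

**Step 3: from coefficients to error.** The same polynomials $J_\beta$ express the Taylor coefficients of $\hat f$ at every other point of $\Omega$. Hence the derivatives of $\hat f-f$ of order $r+1$ are bounded on $\Omega$ by a fixed power of $\Lambda$.

Consider a cube in $\Omega$ with center $x^0$ and radius $t\le1$. Taylor's theorem and the equivalence of norms on polynomials of degree at most $r$ give

$$
\int_\Omega|\hat f-f|\ \ge\ t^{\nu+r}\big(c_0\Lambda^{-C_1}-\Lambda^{C_2}t\big)
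$$

for constants $c_0>0$ and $C_2$. Take $t=\Lambda^{-C_3}$, with $C_3$ large enough that the cube lies in $\Omega$ and the second term is at most half the first. The right-hand side is then at least $\Lambda^{-C}$ for a constant $C$. ∎
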